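\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\clipa}{\cA^{\mathrm{clip}}}
\newcommand{\finit}{f_{\mathrm{init}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Augmented Feature Boosting via a Single Projection}
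\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature-augmented boosting feeds the current prediction back to a squared-loss learner and rounds only once, at the end. Globus-Harris and Livni Navon proved that its output is multiaccurate, multicalibrated, or level-set multicalibrated, according to which updates the learner can express. We derive this whole hierarchy from one inequality, proved by projecting the residual and applying Cauchy--Schwarz once. There is no step size to tune and no bin-by-bin error estimate. The shorter proof also gives better bounds: the factor $K$ paid for $K$ bins becomes $\sqrt K$, which is the correct order. The out-of-sample guarantees follow from the same inequality. For decision trees, we replace the arithmetic-complexity analysis of generalization by a count of linear comparisons.
\end{abstract}

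\section{Introduction}

A learner that minimizes squared error is asked to be accurate on average. When its predictions are to be read as probabilities, one wants more: they should be unbiased on each of their own level sets, and remain so after the population is reweighted. For a predictor $f$ and a class $\cB$ of test functions, this is the requirement that
\[
\E\big[b(x)(y-f(x)) \,\big|\, f(x)=r\big]\approx 0
\]
for every $b\in\cB$, on average over the prediction $r$. It is called \emph{multicalibration} \cite{hkrr}.

The usual algorithms enforce this requirement by bucketing the predictions in every round. Tax et al.~\cite{tax} instead give the unrounded prediction to the next learner as an extra feature. Globus-Harris and Livni Navon \cite{ghln} analyze a squared-loss form of this procedure, called FeatureBoost. Their main result is a bound on the correlation between the final residual and the available updates, together with the resulting hierarchy of calibration guarantees. Their proof treats the levels of the hierarchy separately. Each multicalibration guarantee has its own calculation, which splits the error on every bin into a residual term and a rounding term and then sums over bins. This suggests a question:

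\begin{center}
\textit{Can the entire hierarchy be read off from one estimate?}
\end{center}

We show that it can. When the algorithm stops, the projection of the residual onto any available update direction is short. Updates on different bins are orthogonal, so their projections add up to a single short vector. Rounding adds a second short vector. Each calibration error in the hierarchy is one inner product with the sum of the two.

\subsection{Our results}

Let $f$ be the output of FeatureBoost with stopping parameter $\alpha$. We prove in Theorem~\ref{thm:main} that if $w$ is a sum of $m$ orthogonal update directions, then for every predictor $h$,
\[
\big|\E[w(x)(y-h(x))]\big|\le \|w\|\,\big(\sqrt{m\alpha}+\|f-h\|\big),
\]
where the norms are in $L^2$. Taking $h$ to be $f$, or its rounding to $K$ bins, gives every row of the following table under the hypotheses of \cite{ghln}. Here $M$ bounds $\E[b(x)^2]$, and $K'$ is the number of bins for the values of $b$.

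\begin{center}
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lllcl}
Guarantee & In \cite{ghln} & Bound there & $m$ & Bound here\\
\hline
Residual correlation & Thm.~4.2 & $\sqrt{\alpha M}$ & $1$ & the same\\
Multiaccuracy & Lem.~5.1 & $\sqrt{\alpha M}$ & $1$ & the same\\
Multicalibration, single bins & Lem.~5.2 & $\sqrt M\,(K\sqrt\alpha+\frac1K)$ & $K$ & $\sqrt M\,(\sqrt{K\alpha}+\frac1{2K})$\\
Multicalibration, signed bins & Lem.~5.4 & $\sqrt M\,(\sqrt\alpha+\frac1K)$ & $1$ & $\sqrt M\,(\sqrt{\alpha}+\frac1{2K})$\\
Bias on one joint level set & Thm.~5.9 & $\sqrt\alpha$ & $1$ & the same\\
Level-set multicalibration & Lem.~5.8 & $KK'\sqrt\alpha+\frac1K$ & $KK'$ & $\sqrt{KK'\alpha}+\frac1{2K}$
\end{tabular}
\end{center}

The proofs, in Sections~\ref{sec:boost}--\ref{sec:hierarchy}, use only Pythagoras' theorem and the Cauchy--Schwarz and triangle inequalities. For the first row taken alone, our argument is the familiar line-search argument in geometric form, and we claim no new idea there. The simplification is that the same few lines handle all the bins and the rounding at once, so that the remaining rows need only the value of $m$.

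Section~\ref{sec:samples} transfers the table to a run on a sample. For depth-$\ell$ trees on $q$ features and $T$ rounds, it also gives an elementary proof of \cite[Theorem~7.14]{ghln}, in which the complexity term $(T+2)^2(q2^\ell+K)^2$ becomes $T^2K2^\ell$, up to logarithmic factors. We do not revisit the counterexamples in \cite{ghln} or its bound for general arithmetic programs.

\subsection{Related works}

That correlation with the residual yields a loss-reducing update is the basis of multicalibration boosting \cite{hkrr}. The shortest treatment we know is that of B\l asiok et al.~\cite[Lemma~3.1]{blasiok}, for one bounded test function. Globus-Harris et al.~\cite{lsboost} and Jin et al.~\cite{jin} add up loss improvements over disjoint level sets, which is the role orthogonality plays here. Jin et al.\ also round only at the end, for tree ensembles over binary groups and under a loss-saturation assumption.

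The geometric view of a greedy least-squares step is classical, as in the matching pursuit of Mallat and Zhang \cite{mz}. In multicalibration, Haimovich et al.~\cite{haimovich} write an exact squared-loss round as a projection onto the span of the weak learners, and Ye and Li \cite{yeli} describe the limit of boosting as a projection. Here the oracle need only be able to move along one direction at a time. The use of signs to remove absolute values is standard and appears in \cite[Lemma~5.4]{ghln}. We apply it even when the signed function is not itself an available update. Appendix~\ref{app:compare} compares the proofs in more detail.

Our argument for trees follows the established method of dividing parameter space into regions on which a computation branches identically \cite{gj,bmm,bhlm}. We observe that, for a suitable choice of parameters, the regions for FeatureBoost are cut out by hyperplanes.

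\section{Preliminaries}

Let $\cD$ be a distribution on $\cX\times[0,1]$. All sets and functions are assumed measurable, and a \emph{predictor} is a map $\cX\to[0,1]$. We regard the label $y$ and square-integrable functions of $x$ as vectors in $L^2(\cD)$, with $\ip{g}{h}=\E[gh]$. The squared error is $L_\cD(g)=\|y-g\|^2$. For a class $\cB$ of real functions on $\cX$, put $\cB_M=\{b\in\cB:\|b\|^2\le M\}$.

\begin{definition}[Discretization]
Let $\cS=\{[0,\frac1K),\dots,[\frac{K-1}K,1]\}$. The discretization $\bar f$ of a predictor $f$ takes the value $v_S=\E[f\mid f\in S]$ on the set $\{f\in S\}$, for each $S\in\cS$. If that set has probability zero, $v_S$ is any point of $S$.
\end{definition}

Since $v_S\in S$, the level sets of $\bar f$ are the cells of $\Pi_f=\{\{f\in S\}:S\in\cS\}$. On each cell, the mean $v_S$ approximates $f$ in mean square at least as well as the midpoint of $S$ does. Hence
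\begin{equation}\label{eq:round}
\|f-\bar f\|\le \frac1{2K}.
\end{equation}

\begin{definition}[Calibration guarantees]
A predictor $f$ is \emph{$\eps$-multiaccurate} for $\cB$ if $|\ip{b}{y-f}|\le\eps$ for all $b\in\cB$. For a finite partition $\Pi$ of $\cX$, write
\[
\Err(b,\Pi)=\sum_{E\in\Pi}\big|\ip{b\1_E}{y-\bar f}\big|.
\]
Then $\bar f$ is \emph{$\eps$-multicalibrated} for $\cB$ if $\Err(b,\Pi_f)\le\eps$ for all $b\in\cB$. If the tests take values in $[0,1]$ and $\cS'$ partitions $[0,1]$ into $K'$ bins, let $\Pi_{f,b}$ consist of the sets $\{f\in S,\ b\in S'\}$ with $S\in\cS$ and $S'\in\cS'$. Then $\bar f$ is \emph{$\eps$-level-set multicalibrated} for $\cB$ if $\Err(1,\Pi_{f,b})\le\eps$ for all $b\in\cB$.
\end{definition}

These are the definitions of \cite{ghln}, with each product $\Pr[E]\,\E[Z\mid E]$ written as $\E[Z\1_E]$.

\section{The Boosting Process}\label{sec:boost}

An \emph{augmented class} $\cA$ is a set of maps $a:\cX\times\R\to\R$. Let $\clip(u)$ be the point of $[0,1]$ nearest to $u$. The predictors reachable from $f$ in one round form the class
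\[
\clipa[f]=\{x\mapsto\clip(a(x,f(x))):a\in\cA\}.
\]

\begin{definition}[FeatureBoost \cite{ghln}]
Fix a stopping parameter $\alpha>0$ and a tolerance $\tau\ge0$. Start from $f=\clip(\finit)$ and repeat:
\begin{enumerate}
\item Obtain from an oracle some $\tilde f\in\clipa[f]$ with $L_\cD(\tilde f)\le L_\cD(g)+\tau$ for all $g\in\clipa[f]$.
\item If $L_\cD(f)-L_\cD(\tilde f)\ge\alpha-\tau$, replace $f$ by $\tilde f$. Otherwise stop and output $f$.
\end{enumerate}
\end{definition}

Losses lie in $[0,1]$, so for $\tau<\alpha$ at most $1/(\alpha-\tau)$ updates are accepted. From now on, $f$ denotes the output of any run that halts. The only fact we use about it comes from the last round:
\begin{equation}\label{eq:stop}
L_\cD(f)-L_\cD(g)\le L_\cD(f)-L_\cD(\tilde f)+\tau<\alpha\qquad\text{for all }g\in\clipa[f].
\end{equation}

\section{Analysis for Orthogonal Updates}\label{sec:main}

\begin{definition}[Update direction]
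A square-integrable $w:\cX\to\R$ is an \emph{update direction} if $\clip(f+\eta w)\in\clipa[f]$ for every $\eta\in\R$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $w=w_1+\dots+w_m$, where the $w_i$ are pairwise orthogonal update directions. Then for every predictor $h$,
\[
|\ip{w}{y-h}|\le\|w\|\,\big(\sqrt{m\alpha}+\|f-h\|\big).
\]
\end{theorem}

\begin{proof}
Let $p_i$ be the orthogonal projection of $y-f$ onto $\R w_i$. Clipping cannot move a prediction away from $y\in[0,1]$, so Pythagoras' theorem and \eqref{eq:stop} give
\[
\|p_i\|^2=L_\cD(f)-L_\cD(f+p_i)\le L_\cD(f)-L_\cD(\clip(f+p_i))<\alpha.
\]
By orthogonality, $p=\sum_ip_i$ has $\|p\|^2<m\alpha$ and is the projection of $y-f$ onto the span of the $w_i$. This span contains $w$, so
\[
|\ip{w}{y-h}|=|\ip{w}{p+f-h}|\le\|w\|\,\big(\sqrt{m\alpha}+\|f-h\|\big).\qedhere
\]
\end{proof}

Following \cite{ghln}, call $\cA$ \emph{additive factorized} over $\cB$ and a class $\cC$ of functions $\R\to\R$ if it contains $(x,u)\mapsto u+\eta\,b(x)c(u)$ for all $b\in\cB$, $c\in\cC$ and $\eta\in\R$. Every square-integrable product $b\cdot c(f)$ is then an update direction. The case $m=1$, $h=f$ of the theorem gives \cite[Theorem~4.2]{ghln}:

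\begin{corollary}\label{cor:corr}
If $\cA$ is additive factorized over $\cB,\cC$, then for all $M\ge0$, all $b\in\cB_M$ and all $c\in\cC$ with $|c|\le1$,
\[
\big|\E[b(x)c(f(x))(y-f(x))]\big|\le\sqrt{\alpha M}.
\]
\end{corollary}

\section{Expressivity of the Updates and Calibration Guarantees}\label{sec:hierarchy}

Given a weight $b\in L^2(\cD)$ and a partition $\Pi$, choose signs $\sigma_E\in\{-1,1\}$ so that
\[
\Err(b,\Pi)=\ip{w}{y-\bar f},\qquad\text{where}\quad w=\sum_{E\in\Pi}\sigma_E\,b\1_E.
\]
The summands of $w$ have disjoint supports, so they are orthogonal, and $\|w\|=\|b\|$. By Theorem~\ref{thm:main} and \eqref{eq:round}, whenever $w$ can be written as a sum of $m$ orthogonal update directions,
\begin{equation}\label{eq:err}
\Err(b,\Pi)\le\|b\|\Big(\sqrt{m\alpha}+\frac1{2K}\Big).
\end{equation}
It remains to name $m$ for each class of updates.

\subsection{When $\cA$ is additive factorized, we get multiaccuracy or multicalibration}

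\begin{corollary}\label{cor:mc}
Let $\cA$ be additive factorized over $\cB,\cC$, and let $M\ge0$.
\begin{enumerate}
\item[(a)] If $\cC$ contains the constant $1$, then $f$ is $\sqrt{\alpha M}$-multiaccurate for $\cB_M$.
\item[(b)] If $\cC$ contains $\1_S$ for every $S\in\cS$, then $\bar f$ is $\sqrt M(\sqrt{K\alpha}+\frac1{2K})$-multicalibrated for $\cB_M$.
\item[(c)] If $\cC$ contains $\sum_{S}\sigma_S\1_S$ for every $\sigma\in\{-1,1\}^{\cS}$, then $\bar f$ is $\sqrt M(\sqrt{\alpha}+\frac1{2K})$-multicalibrated for $\cB_M$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is Corollary~\ref{cor:corr} with $c=1$. For the others, use \eqref{eq:err} with $\Pi=\Pi_f$. In (b), each summand of $w$ is an update direction, so $m=K$. In (c), $w$ itself is one, so $m=1$.
\end{proof}

\subsection{When $\cA$ can shift joint level sets, we get level-set multicalibration}

\begin{corollary}\label{cor:ls}
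Let the tests in $\cB$ take values in $[0,1]$. Suppose that $\cA$ contains $(x,u)\mapsto u+\eta\1(u\in S,\ b(x)\in S')$ for all $b\in\cB$, $S\in\cS$, $S'\in\cS'$ and $\eta\in\R$.\footnote{This is the formal hypothesis of \cite[Definition~5.7]{ghln}. The introduction of that paper displays the update with an extra factor $b(x)$. For that form, \eqref{eq:err} gives the same bound on the weighted error $\Err(b,\Pi_{f,b})$. The unweighted error is then not controlled, as $\cB=\{0\}$ shows.} Then $\bar f$ is $(\sqrt{KK'\alpha}+\frac1{2K})$-level-set multicalibrated for $\cB$. Moreover, $|\E[(y-f)\1_E]|\le\sqrt\alpha$ for every $b\in\cB$ and $E\in\Pi_{f,b}$, even if the bins of $\cS$ have unequal widths.
\end{corollary}

\begin{proof}
Each $\1_E$ with $E\in\Pi_{f,b}$ is an update direction. Use \eqref{eq:err} with weight $1$ and $m=KK'$ for the first claim, and Theorem~\ref{thm:main} with $w=\1_E$, $m=1$, $h=f$ for the second.
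\end{proof}

This completes the proof of the hierarchy.

\subsection{When updates touch one bin at a time, the factor $\sqrt K$ is necessary}

\begin{example}
Let $K$ be a multiple of $4$, let $K\alpha\le\frac18$ and let $\tau=0$. Take $x=(v,s)$ uniform, where $v$ is the midpoint of one of the $K/2$ bins inside $[\frac14,\frac34]$ and $s\in\{-1,1\}$. For $0<\rho<\frac1{2K}$ and $0<\zeta<\sqrt{K\alpha/2}$, put
\[
b(x)=s,\qquad \finit(x)=v+s\rho,\qquad y=v+s(\rho+\zeta)\in[0,1].
\]
Let $\cA$ consist of the updates $u+\eta b(x)\1_S(u)$. Each bin contributes at most $2\zeta^2/K<\alpha$ to the loss, so no update is accepted. Thus $\bar f(x)=v$ and $\Err(b,\Pi_f)=\zeta+\rho$, which can be arbitrarily close to $\sqrt{K\alpha/2}+\frac1{2K}$. In this range, Corollary~\ref{cor:mc}(b) is therefore tight up to a factor $\sqrt2$.
\end{example}

\begin{remark}
For fixed $M>0$, Corollary~\ref{cor:mc}(b) gives error $\eps$ with $K=\lceil\sqrt M/\eps\rceil$ and $\alpha=\eps^2/(4MK)$. If $\tau\le\alpha/2$, this takes $O(\eps^{-3})$ rounds, where \cite[Lemma~5.2]{ghln} gives $O(\eps^{-4})$.
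\end{remark}

\section{Sample Complexity Analysis}\label{sec:samples}

Now run FeatureBoost with the empirical loss $L_D$ of a sample $D\sim\cD^n$. Norms and calibration errors still refer to $\cD$. Fix $\xi,\delta\in(0,1)$ and put $\gamma=\alpha+2\xi$.

\subsection{Generalization of the Hierarchy}

\begin{corollary}\label{cor:gen}
Suppose that $|L_D(g)-L_\cD(g)|\le\xi$ for all $g$ in a class $\cF$ containing $f$ and $\clipa[f]$. Then Theorem~\ref{thm:main}, the bound \eqref{eq:err}, and Corollaries~\ref{cor:corr}, \ref{cor:mc} and~\ref{cor:ls} hold with $\gamma$ in place of $\alpha$.
\end{corollary}

\begin{proof}
Inequality \eqref{eq:stop} for $L_D$ gives $L_\cD(f)-L_\cD(g)<\gamma$ for all $g\in\clipa[f]$, and nothing else about $f$ was used.
\end{proof}

For a fixed class $\cF$ of predictors with pseudodimension $d$, the uniform bound fails with probability at most $4e(d+1)(32e/\xi)^de^{-n\xi^2/32}$ \cite[Chapters~17--18]{ab}. For runs with at most $T$ accepted updates, take $\cF$ to be the predictors reachable in at most $T+1$ rounds. This recovers \cite[Theorems~7.8 and~7.10]{ghln} with the same sample size $\tilde O((d+\log(1/\delta))/\xi^2)$. If other representatives $v_S\in S$ are used, such as empirical means, the only change is that $\frac1{2K}$ becomes $\frac1K$.

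\subsection{Generalization for Decision Trees}

An update multiplies a step size, a leaf value and a bin value. If we treat each such product as a parameter in its own right, a boosted tree predictor only adds and compares. We can then count its behaviors with the following classical fact.

\begin{lemma}\label{lem:signs}
Any $H$ affine functions on $\R^P$ realize at most $(2H+1)^P$ sign vectors in $\{-,0,+\}^H$.
\end{lemma}

\begin{proof}
We induct on $H$, the cases $H=0$ and $P=0$ being trivial. The signs of the first $H-1$ functions divide $\R^P$ into at most $(2H-1)^P$ convex cells. The last function can split a cell only if it is nonconstant and the cell meets its zero hyperplane. At most $(2H-1)^{P-1}$ cells meet that hyperplane, and each splits into at most three. The total is at most $(2H-1)^P+2(2H-1)^{P-1}\le(2H+1)^P$.
\end{proof}

We also use the Vapnik--Chervonenkis inequality \cite{vc}, in the form of \cite[Theorem~12.5]{dgl}. If a family of events in a Euclidean space cuts out at most $N$ subsets from any $n$ points, then with probability at least $1-8Ne^{-n\xi^2/32}$, every event in the family has empirical frequency within $\xi$ of its probability.

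\begin{theorem}\label{thm:trees}
Let $q,\ell,K,T$ be positive integers and let $\cX=[0,1]^q$. Let $\cB$ be the axis-aligned threshold trees of depth at most $\ell$ with leaf values in $[-1,1]$. Let $\cC$ be the functions $\sum_{S\in\cS}c_S\1_S$ with $|c_S|\le1$, and let $\cA$ consist of the maps $u+\eta b(x)c(u)$ with $b\in\cB$, $c\in\cC$, $\eta\in\R$. Put $P=(T+2)(K+1)2^\ell$ and suppose that
\begin{equation}\label{eq:n}
n\xi^2\ge32\Big(\ln\frac8\delta+P\ln(5nq^2)+P(T+4)\ln(P+1)\Big).
\end{equation}
Then with probability at least $1-\delta$, every run that starts from a $[0,1]$-valued tree in $\cB$ and halts after at most $T$ accepted updates satisfies
\[
\big|\E[b(x)c(f(x))(y-f(x))]\big|\le\sqrt\gamma
\qquad\text{and}\qquad
\Err(b,\Pi_f)\le\sqrt\gamma+\frac1{2K}
\]
for all $b\in\cB$ and $c\in\cC$.
\end{theorem}

Condition \eqref{eq:n} holds once $n\ge\tilde O\big((\log(1/\delta)+T^2K2^\ell)/\xi^2\big)$, where $\tilde O$ hides logarithms of $P$, $q$ and $1/\xi$.

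\begin{proof}
Let $\cF$ consist of the predictors obtained from an initial tree by $T+1$ clipped updates. Taking $\eta=0$ includes the shorter compositions. For $g\in\cF$ and $s\in[0,1]$, let $E_{g,s}=\{(x,y):|g(x)-y|>s\}$. Under both $D$ and $\cD$, the loss of $g$ is $\int_0^1 2s\Pr[E_{g,s}]\,ds$. By Corollary~\ref{cor:gen}, it therefore suffices to show that, with probability at least $1-\delta$, all these events have frequencies within $\xi$ of their probabilities. We count the subsets they cut out from $n$ fixed points $(x_i,y_i)$.

Pad all $T+2$ trees to complete trees of depth $\ell$, and fix the feature queried at each internal node. There are at most $q^P$ choices. Describe $(g,s)$ by a vector $\theta\in\R^P$ that lists the split thresholds, the leaf values of the initial tree, the product $\eta bc$ for each round, leaf and bin, and the numbers $1,s,-s$. This takes
\[
(T+2)(2^\ell-1)+2^\ell+(T+1)K2^\ell+3\le P
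\]
entries, and we fill the rest with zeros.

Each round adds one entry of $\theta$ to the running prediction. Clipping either leaves this sum alone or resets it to the empty sum or to the entry $1$. Membership of $(x_i,y_i)$ in $E_{g,s}$ is decided by tree splits, bin lookups, clipping tests, and the final tests $g(x_i)-s>y_i$ and $g(x_i)+s<y_i$. Each of these compares a sum of at most $T+3$ entries of $\theta$ with a coordinate of $(x_i,y_i)$ or with one of $0,\frac1K,\dots,1$. The number of possible comparisons is at most
\[
H=(P+1)^{T+3}\big(n(q+1)+K+1\big)\le2nq(P+1)^{T+4},
\]
and each is decided by the sign of an affine function of $\theta$. Two parameter vectors that agree on all these signs follow the same branches at every step, so they cut out the same subset. By Lemma~\ref{lem:signs}, the number of subsets is at most
\[
N=q^P(2H+1)^P\le\big(5nq^2(P+1)^{T+4}\big)^P.
\]
Finally, \eqref{eq:n} gives $8Ne^{-n\xi^2/32}\le\delta$.
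\end{proof}

\appendix
\section{Comparison to previous proofs}\label{app:compare}

The only earlier proof of the full hierarchy that we know is that of \cite{ghln}. It expands the loss and tunes a step size three times (Theorems~4.2, 5.9 and~7.8), and estimates the error cell by cell three times (Lemmas~5.2, 5.4 and~5.8). One could shorten it by using \cite[Lemma~3.1]{blasiok}, extended to square-integrable tests, for the first three calculations. The cell-by-cell estimates would remain, and so would the factors $K$ and $KK'$. Theorem~\ref{thm:main} replaces all six calculations. It adds the projections and the rounding error as vectors before any inner product is estimated, which is also why the bounds improve.

The proof of Jin et al.~\cite{jin} compares the best achievable loss before and after rounding. To do so, it constructs ensembles over the unrounded predictor that simulate ensembles over the rounded one. The update classes considered here need not permit such a simulation, and our proof never updates $\bar f$.

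For trees, \cite{ghln} encodes the predictor as an arithmetic program, applies the Goldberg--Jerrum bound, and passes from pseudodimension through covering numbers to uniform convergence. That route rests on bounds for sign patterns of polynomials and on a packing theorem. The proof of Theorem~\ref{thm:trees} needs only Lemma~\ref{lem:signs} and the Vapnik--Chervonenkis inequality for this step.

\end{document}
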